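# Safe Parametric Guides in Non-parametric Regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A multiplicative guide is known to reduce the bias of a local polynomial estimator when it resembles the regression function. We ask whether a fixed guide can help without resembling it. For odd degree $p$, call a guide safe if it increases the leading term of the integrated squared bias for no smooth regression function that keeps this term finite. A non-constant guide without zeros is never safe. A polynomial of degree at most $p+1$ is safe if and only if all its roots are real and lie in the design interval, and the gain is then an explicit sum of squares. By shifting the responses and switching the guide off near its zeros, we obtain a linear estimator with the usual asymptotic variance. Under standard design and kernel conditions, its asymptotic mean integrated squared error is strictly below that of the local polynomial estimator at every $C^{p+1}$ regression function other than a polynomial of degree at most $p$. For local linear regression on any bounded convex domain, the torsion function gives the same improvement at every non-harmonic $C^2$ regression function.

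*Key words:* bias reduction, Hardy inequality, local polynomial regression, parametric guide, real-rooted polynomials, torsion function

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, where $X$ has density $f$ on $I=[a,b]$. The aim is to estimate $m(x)=E(Y\mid X=x)$. Write $\tilde m(x)=\sum_iW_i(x)Y_i$ for the local polynomial estimator of odd degree $p$, and put $k=p+1$. Following the density estimator of Hjort & Glad (1995), Glad (1998) proposed to divide the responses by a guide $g$, smooth them, and multiply back:

$$\sum_{i=1}^nW_i(x)\frac{g(x)}{g(X_i)}Y_i .$$

Away from the zeros of $g$ this leaves the asymptotic variance as it was. In the leading term of the integrated squared bias, the roughness

$$R(m)=\int_I\{m^{(k)}\}^2dx\qquad\text{is replaced by}\qquad R_g(m)=\int_I\{g\,(m/g)^{(k)}\}^2dx .$$

Glad showed by examples that $R_g(m)<R(m)$ in a wide neighbourhood of the guide. We ask whether this neighbourhood can be everything. Call $g$ *safe* if $R_g(m)\le R(m)$ for every smooth $m$ with $R_g(m)<\infty$.

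One might expect any fixed non-constant guide to lose on some curves what it gains on others. Some loss is indeed unavoidable if the guide has no zeros, which is the usual assumption. Guides with zeros behave differently. We prove that a polynomial of degree at most $p+1$ is safe exactly when all its roots lie in $I$. Finiteness of $R_g(m)$ requires $m$ to vanish at these roots, but this can be arranged by subtracting a polynomial that does not affect the ordinary smoother's error. For example, after an estimated straight line is subtracted, the guide $(x-a)(b-x)$ improves the local linear estimator asymptotically at every non-linear $m\in C^2(I)$.

Earlier guarantees come from adapting the guide to the truth. Martins-Filho *et al.* (2008) and Fan *et al.* (2009) embed the additive and multiplicative corrections in larger families, where the gain depends on the quality of the guide. Closest to our question is Lee *et al.* (2020), extended to additive models by Hong *et al.* (2023). They fit an additive guide by projection in the roughness metric, so that the leading integrated squared bias cannot increase. For a linear family of guides this gain is zero on a subspace of finite codimension; see remark 3. Our guides are not fitted, and the gain is strict whenever there is a leading bias to reduce. A different route, which can remove the leading bias altogether, is to use a consistent non-parametric estimate of a positive $m$ as the guide (Jones *et al.*, 1995; Hengartner *et al.*, 2009). The resulting estimators are non-linear and work because the guide converges to $m$.

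Two ideas from analysis are used. The first is the integration by parts behind Hardy's inequality, which also shows that the identity minus the averaging operator is an isometry of $L^2(0,\infty)$ (Brown *et al.*, 1965; Kruglyak *et al.*, 2006). For a guide with one distinct root our inequality is a weighted form of that classical fact. Factorization is a standard way to reach higher order inequalities, see Rosenzweig & Stanfill (2025). What appears to be new is a factorization that handles arbitrary real roots with constant one. The second idea is the concavity theorem of Makar-Limanov (1971) and Kennington (1985). Its role resembles that of the superharmonic square root in Stein (1981).

Section 2 characterizes the safe polynomials of degree at most $p+1$. Section 3 constructs the estimator and its multivariate version. Section 4 gives criteria for other guides, and section 5 evaluates the gain on some test curves. All comparisons are first order asymptotic ones at a fixed $m$, with unweighted integrated loss unless stated otherwise. Bandwidth selection and finite sample behaviour are not studied.

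## 2. Safety of a fixed guide

A guide is a function $g\in C^\infty(I)$ with finitely many zeros, each of finite order. Multiplying $g$ by a non-zero constant does not change $R_g$. If $g$ has a zero of order at most $k$ at $z$, and a smooth $m$ vanishes there to a lower order $\nu$, then $g(m/g)^{(k)}$ has a pole of order $k-\nu\ge1$. Hence, when all zeros have order at most $k$, the smooth $m$ with $R_g(m)<\infty$ are those of the form $gr$ with $r$ smooth.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, and $H^k(I)$ for the Sobolev space of order $k$. Zeros are always counted with multiplicity.

**Theorem 1**

(a) *Let $g=\ell_1\cdots\ell_q$, where $\ell_i(x)=x-x_i$, $x_i\in I$ and $1\le q\le k$. If $m\in H^k(I)$ vanishes at the roots of $g$ with at least the same multiplicities, then $R_g(m)\le R(m)$.*

(b) *The inequality is strict if $R(m)>0$ and $g$ is not the $k$th power of a linear function.*

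(c) *A non-zero polynomial of degree at most $k$ with a real or complex root outside $I$ is not safe.*

*Proof.* We first take $m=gr$ with $r$ smooth, and move the factors of $g$ through the derivative one at a time. Put $s_1=r$ and

$$s_{j+1}=\ell_js_j'-(k-j)s_j,\qquad j=1,\dots,q .$$

Leibniz' rule gives $s_{j+1}^{(k-j)}=\ell_js_j^{(k-j+1)}$, and therefore $s_{q+1}^{(k-q)}=gr^{(k)}$. Let $m_j=\ell_j\cdots\ell_q\,s_j$ for $j\le q$, and $m_{q+1}=s_{q+1}$. Then

$$\|m_1^{(k)}\|^2=R(m),\qquad \|m_{q+1}^{(k-q)}\|^2=R_g(m).\tag{1}$$

Differentiating the product that defines $m_j$ shows that

$$m_{j+1}=m_j'-\sum_{i=j}^q\mu_{ji}\frac{m_j}{\ell_i},\qquad \mu_{jj}=k-j+1,\quad\mu_{ji}=1\ \ (i>j).\tag{2}$$

The total weight in step $j$ is

$$M_j=\sum_{i=j}^q\mu_{ji}=(2k-2j+1)-(k-q).\tag{3}$$

Put $v_{ji}=(m_j/\ell_i)^{(k-j)}$. By Leibniz' rule again,

$$m_j^{(k-j+1)}=\ell_iv_{ji}'+(k-j+1)v_{ji},\tag{4}$$

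and an integration by parts yields

$$2\langle m_j^{(k-j+1)},v_{ji}\rangle=(2k-2j+1)\|v_{ji}\|^2+[\ell_iv_{ji}^2]_a^b .\tag{5}$$

By (2), $m_{j+1}^{(k-j)}=m_j^{(k-j+1)}-\sum_i\mu_{ji}v_{ji}$. We expand the squared norm of this difference, using (5) for the cross term and

$$\Big\|\sum_i\mu_{ji}v_{ji}\Big\|^2=M_j\sum_i\mu_{ji}\|v_{ji}\|^2-\sum_{i<l}\mu_{ji}\mu_{jl}\|v_{ji}-v_{jl}\|^2$$

for the last term. Summing over $j$ and using (1) and (3), we obtain

$$\begin{aligned}R(m)-R_g(m)=\sum_{j=1}^q\Big\{&\sum_{i=j}^q\mu_{ji}\big((k-q)\|v_{ji}\|^2+[\ell_iv_{ji}^2]_a^b\big)\\&+\sum_{j\le i<l\le q}\mu_{ji}\mu_{jl}\|v_{ji}-v_{jl}\|^2\Big\}.\end{aligned}\tag{6}$$

Here $[\ell_iv^2]_a^b=(b-x_i)v(b)^2+(x_i-a)v(a)^2$, so every term is non-negative.

Next let $m\in H^k(I)$ be as in (a). Approximate it in $H^k$ by polynomials, and subtract from these their Hermite interpolants at the roots of $g$, which tend to zero. Thus $m$ is a limit of polynomials divisible by $g$. Division by $\ell_i$ may be replaced throughout by the operator

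$$\phi\mapsto\frac{\phi(x)-\phi(x_i)}{x-x_i}=\int_0^1\phi'(x_i+t(x-x_i))\,dt,$$

which is bounded from $H^\nu$ to $H^{\nu-1}$ by Minkowski's inequality. Hence $m_j\in H^{k-j+1}$ and $v_{ji}\in L^2$ depend continuously on $m$. So does the value of $v_{ji}$ at an endpoint other than $x_i$, and an endpoint equal to $x_i$ contributes nothing. The relation $m_{q+1}^{(k-q)}=g(m/g)^{(k)}$ persists off the roots. Therefore (6) holds for $m$, which proves (a).

For (b), suppose that (6) vanishes. If $q<k$, then $v_{11}=0$, and (4) gives $m^{(k)}=0$. If $q=k$, number the roots so that $x_1\ne x_2$. Then $v_{11}=v_{12}=v$, say. Since $v_{1i}$ is locally absolutely continuous off $x_i$, the function $v$ is absolutely continuous on $I$. Subtracting the two versions of (4) gives $v'=0$. The boundary term is now $(b-a)v^2$, so $v=0$, and again $m^{(k)}=0$.

For (c), let $Q$ be the monic polynomial whose roots are the roots of $g$ in $I$. Then $\deg Q<\deg g\le k$, so $R(Q)=0$. But $Q/g$ is smooth on $I$ and is not a polynomial, so $0<R_g(Q)<\infty$. ∎

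*Remark 1.* For $p=1$, $I=[0,1]$ and $g=x(1-x)$, formula (6) becomes

$$R(gr)-R_g(gr)=2\int_0^1r'(x)^2dx+2r(0)^2+2r(1)^2 .$$

*Remark 2.* Part (a) remains true if both integrals carry a bounded unimodal weight $w\ge0$ that attains its maximum at every root of $g$. To see this, apply (a) on each interval $\{w>t\}$ and integrate over $t$.

## 3. The estimator with an estimated shift

We now remove the requirement that $m$ vanish at the roots, and we also allow roots outside $I$. Throughout this section, until section 3.1, $g$ is a monic polynomial of degree $q$, $1\le q\le k$, that has only real roots and is not a $k$th power.

Given $m\in C^k(I)$, extend it to the line by its Taylor polynomials of degree $p$ at $a$ and $b$. Let $u$ be the Hermite interpolant of this extension at the roots of $g$, so that $\deg u<q$. Apply theorem 1 to $m-u$ on the smallest interval containing $I$ and the roots. Since $(m-u)^{(k)}$ equals $m^{(k)}$ on $I$ and zero elsewhere, we get

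$$R_g(m-u)\le R(m),\quad\text{with strict inequality if }R(m)>0.\tag{7}$$

To estimate $u$, take for each root $z$ the local polynomial fitted at the point of $I$ nearest to $z$. Let $\hat u$ be the polynomial of degree less than $q$ that agrees with this fit at $z$, to the multiplicity of $z$, for every root $z$. Let $h$ be the bandwidth and $A_n$ the set of points of $I$ at distance at least $2h$ from all roots. Define

$$\hat m(x)=\begin{cases}\displaystyle\hat u(x)+\sum_{i=1}^nW_i(x)\frac{g(x)}{g(X_i)}\{Y_i-\hat u(X_i)\},&x\in A_n,\\[2mm]\tilde m(x),&\text{otherwise.}\end{cases}\tag{8}$$

This estimator is linear in the responses and needs no second bandwidth. Glad (1998, remark 2) added a common constant to the responses and the guide in order to get rid of zeros. Here only the responses are shifted, and the zeros are kept.

**Condition 1**

(a) The density $f$ is positive and Lipschitz on $I$.

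(b) The variance $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is positive and continuous on $I$.

(c) The regression function belongs to $C^k(I)$.

(d) The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$.

(e) The bandwidth is $h=cn^{-1/(2k+1)}$ for a constant $c>0$.

Let $K_{(p)}$ be the equivalent kernel (Ruppert & Wand, 1994), and put $c_K=\int t^kK_{(p)}(t)\,dt/k!$. The number $-k!\,c_K$ is the value at zero of the monic orthogonal polynomial of degree $k$ for the weight $K$. That polynomial is even and has simple roots, so $c_K\ne0$. All expectations below, including that in the mean integrated squared error (mise), are conditional on $X_1,\dots,X_n$.

**Theorem 2**

*Let $g$ be as above. Under condition 1,*

$$\operatorname{mise}(\hat m)=h^{2k}c_K^2R_g(m-u)+\frac1{nh}\int K_{(p)}^2\int_I\frac{\sigma^2}{f}+o_P(h^{2k}),\tag{9}$$

*and $\operatorname{mise}(\tilde m)$ has the same expansion with $R(m)$ in place of $R_g(m-u)$. Hence $\operatorname{mise}(\hat m)/\operatorname{mise}(\tilde m)$ converges in probability. The limit is one if $m$ is a polynomial of degree at most $p$, and is strictly less than one otherwise.*

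*Proof.* We begin with the usual properties of the weights. For $0\le\nu\le p$, let $\tilde m_\nu(x)=\sum_iW_{\nu i}(x)Y_i$ be the $\nu$th derivative at $x$ of the polynomial fitted at $x$, so that $W_{0i}=W_i$. These weights are exact on polynomials of degree $p$ and vanish for $|X_i-x|>h$.

Put $t_i=(X_i-x)/h$, and consider the sums $(nh)^{-1}\sum_iK(t_i)t_i^j$ and $(nh)^{-1}\sum_iK(t_i)^2t_i^j$. By Bernstein's inequality on a grid of mesh $n^{-2}$ and the Lipschitz property of $K$, they are uniformly within $O_P\{(\log n/nh)^{1/2}\}=o_P(h)$ of their unconditional means. The mean moment matrices are uniformly positive definite on $I$. So, on an event depending only on the design and with probability tending to one,

$$\sum_i|W_{\nu i}|\le Ch^{-\nu},\qquad\sum_iW_{\nu i}^2\le Ch^{2k-2\nu},\qquad E(\tilde m_\nu-m^{(\nu)})^2\le Ch^{2k-2\nu}\tag{10}$$

everywhere on $I$. The last bound follows from the first two by Taylor's formula. We work on this event. Uniformly on $[a+h,b-h]$ we also have

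$$\sum_iW_i(x)t_i^k=k!\,c_K+O_P(h),\qquad nh\sum_iW_i(x)^2=\frac{\int K_{(p)}^2}{f(x)}+O_P(h).\tag{11}$$

If $x\in A_n$ and $|t-x|\le h$, then $|g(x)/g(t)|\le2^k$. Taylor's formula therefore gives, for any $\phi$ that is $C^k$ in this window,

$$\Big|g(x)\Big\{\sum_iW_i(x)\phi(X_i)-\phi(x)\Big\}\Big|\le Ch^k\sup_{t\in I,\,|t-x|\le h}|g(t)\phi^{(k)}(t)|.\tag{12}$$

Let $m^*$ be (8) with $u$ in place of $\hat u$, and put $r=(m-u)/g$. The function $gr^{(k)}$ is bounded on $I$. Indeed, near a root $z\in I$ write $m-u=T+\rho$, where $T$ is the Taylor polynomial of degree $p$ at $z$. Then $T/g$ is smooth near $z$, while $\rho^{(j)}=O(|x-z|^{k-j})$ and $g(1/g)^{(j)}=O(|x-z|^{-j})$. Leibniz' rule gives the bound.

By (10) and (12), $E(m^*-m)^2\le Ch^{2k}$ on all of $I$. On any compact subset of $(a,b)$ that contains no root, (11) shows that $m^*$ has bias $h^kc_Kgr^{(k)}+o_P(h^k)$ and variance $(nh)^{-1}\{\sigma^2f^{-1}\int K_{(p)}^2+o_P(1)\}$, uniformly. The complement of such a set can be given arbitrarily small measure, so (9) holds for $m^*$. The same argument with $g=1$ and $u=0$ gives the expansion for $\tilde m$.

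It remains to show that estimating $u$ is harmless. Write

$$\hat u-u=\sum_z\sum_{\nu<n_z}\eta_{z\nu}H_{z\nu},$$

where $n_z$ is the multiplicity of the root $z$, $\eta_{z\nu}=(\hat u-u)^{(\nu)}(z)$, and the $H_{z\nu}$ are the Hermite basis polynomials. On $A_n$, $|\hat m-m^*|$ is the left side of (12) with $\phi=(\hat u-u)/g$. The only pole of $H_{z\nu}/g$ is at $z$, and its order is at most $n_z-\nu$. Thus $|g(H_{z\nu}/g)^{(k)}|\le C|x-z|^{\nu-k}$ on $I$.

If $z\in I$, then by (10) the $(z,\nu)$ term has expected squared $L^2$ norm at most

$$Ch^{2k}h^{2k-2\nu}\int_h^\infty t^{2\nu-2k}dt=O(h^{2k+1}).$$

If $z\notin I$, then $\eta_{z\nu}$ is a fixed linear combination of the errors of $\tilde m_0,\dots,\tilde m_p$ at an endpoint. Hence $E\eta_{z\nu}^2\le Ch^2$, and the term contributes $O(h^{2k+2})$. So $E\|\hat m-m^*\|^2=o_P(h^{2k})$, and the Cauchy–Schwarz inequality gives (9). The last assertion follows from (7). ∎

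*Remark 3.* An additive guide $g$ leads to the roughness $R(m-g)$. If $g$ ranges over a finite-dimensional linear space and $m^{(k)}$ is orthogonal to all the $g^{(k)}$, then $R(m-g)\ge R(m)$, however $g$ is fitted. No such additive scheme can therefore give the strict improvement in (7) at every $m$ with $R(m)>0$.

### 3.1. Multivariate version

Let the design region be the closure of a bounded open convex set $\Omega\subset\mathbb R^d$. We consider local linear regression with a spherically symmetric kernel, for which

$$R(m)=\int_\Omega(\Delta m)^2,\qquad R_g(m)=\int_\Omega\{g\,\Delta(m/g)\}^2 .$$

The guide $(x-a)(b-x)$ is replaced by the *torsion function* of $\Omega$, the solution of $\Delta g=-1$ with $g=0$ on $\partial\Omega$. We use the theorem that $\sqrt g$ is concave on every bounded convex domain, due to Makar-Limanov (1971) for $d=2$ and Kennington (1985) in general.

Let $u$ and $\hat u$ be the harmonic functions with the boundary values of $m$ and $\tilde m$. Write $\delta(x)$ for the distance from $x$ to $\partial\Omega$. Define $\hat m$ by (8) with $A_n=\{x:\delta(x)\ge\delta_n\}$, where $\delta_n\to0$ and $h/\delta_n^3\to0$. Condition 1 is now read with $k=2$, with $\bar\Omega$ for $I$ and the unit ball for $[-1,1]$, and with $h=cn^{-1/(d+4)}$. Put $c_K=\frac12\int t_1^2K(t)\,dt$.

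**Theorem 3**

*Let $g$ be the torsion function of a bounded open convex set $\Omega$, and let $m\in C^2(\bar\Omega)$. Then $R_g(m-u)\le R(m)$, with strict inequality unless $m$ is harmonic. Under condition 1,*

$$\operatorname{mise}(\hat m)=h^4c_K^2R_g(m-u)+\frac1{nh^d}\int K^2\int_\Omega\frac{\sigma^2}f+o_P(h^4),$$

*and $\operatorname{mise}(\tilde m)$ has the same expansion with $R(m)$ in place of $R_g(m-u)$.*

*Proof.* Suppose first that $\partial\Omega$ and $m$ are smooth. By Hopf's lemma $\nabla g\ne0$ on $\partial\Omega$, so $r=(m-u)/g$ is smooth on $\bar\Omega$. We have $\Delta m=g\Delta r+Z$ with $Z=2\nabla g\cdot\nabla r-r$. Since $g$ vanishes on the boundary, integration by parts gives

$$R(m)-R_g(m-u)=\int(2gZ\Delta r+Z^2)=-\int rZ-2\int g\,\nabla Z\cdot\nabla r .$$

Because $\Delta g=-1$,

$$rZ=\operatorname{div}(r^2\nabla g),\qquad\nabla Z\cdot\nabla r=2\nabla r^{\mathrm T}(\nabla^2g)\nabla r+\operatorname{div}(|\nabla r|^2\nabla g).$$

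The divergence theorem now yields

$$R(m)-R_g(m-u)=\int_\Omega\nabla r^{\mathrm T}P\,\nabla r+\int_{\partial\Omega}|\nabla g|\,r^2,$$

where, with $\psi=\sqrt g$,

$$P=2|\nabla g|^2I_d-4g\nabla^2g=2(|\nabla g|^2I_d-\nabla g\nabla g^{\mathrm T})+8g^{3/2}(-\nabla^2\psi).\tag{13}$$

Both matrices on the right are positive semidefinite, the second by concavity of $\psi$.

In general, exhaust $\Omega$ by smooth convex domains $\Omega_j$ with closures in $\Omega$, and choose smooth $m_j$ with $\|m_j-m\|_{C^2(\bar\Omega_j)}\to0$. Let $g_j$ and $u_j$ be the corresponding guides and shifts. The functions $g-g_j$ and $u-u_j$ are harmonic on $\Omega_j$, and their boundary values tend to zero uniformly. Hence they tend to zero with all derivatives on compact sets. Fatou's lemma gives

$$R_g(m-u)+\int_\Omega\nabla r^{\mathrm T}P\,\nabla r\le R(m).\tag{14}$$

By (13), $P$ is positive definite wherever the real analytic function $\nabla\psi^{\mathrm T}(\nabla^2\psi)\nabla\psi$ is non-zero. If this function vanished identically, $|\nabla\psi|$ would be constant along the solutions of $\dot x=\nabla\psi(x)$. These stay in compact subsets of $\Omega$, yet $\psi$ would grow without bound along any that starts at a non-critical point. So $P$ is positive definite almost everywhere. If $R_g(m-u)=R(m)$, then (14) forces $r$ to be constant, whence $R(m)=R_g(m-u)=0$. This proves the first assertion.

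We turn to the expansion. A bounded convex domain satisfies a uniform interior cone condition, so the argument for (10) and (11) applies. In particular $E(\tilde m-m)^2\le Ch^4$ on $\bar\Omega$, and $\sum_iW_it_it_i^{\mathrm T}=2c_KI_d+O_P(h)$ uniformly on $\{\delta\ge h\}$. The expansion for $\tilde m$ follows as before, and $\Omega\setminus A_n$ contributes $o_P(h^4)$ to either mise.

Fix $x\in A_n$ and write $\delta=\delta(x)$. On the ball $B(x,\delta)$ the function $g(t)-(\delta^2-|t-x|^2)/(2d)$ is harmonic and non-negative, so $\delta^2\le2d\,g(x)$. Harnack's inequality and the interior derivative estimates then show that, on $B(x,\delta/2)$, the derivatives of order $j$ of $t\mapsto g(x)/g(t)$ are $O(\delta^{-j})$. The same holds for the bounded harmonic function $u$.

It follows that the Hessian of $t\mapsto g(x)r(t)$ is $O(\delta^{-2})$ and varies by $O\{\omega(h)+h\delta^{-3}\}$ over $B(x,h)$, where $\omega$ is the modulus of continuity of $\nabla^2m$. Thus the estimator $m^*$ with known $u$ has bias $h^2c_Kg\Delta r+o_P(h^2)$, uniformly on $A_n$. Its variance is $1+O(h/\delta_n)$ times that of $\tilde m$. Since $A_n$ exhausts $\Omega$, the stated expansion holds for $m^*$.

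Finally, let $e=\hat u-u$. Jensen's inequality for harmonic measure gives $Ee(t)^2\le Ch^4$ throughout $\Omega$. By the interior estimates, the squared Hessian of $t\mapsto e(t)g(x)/g(t)$ is bounded on $B(x,\delta/2)$ by $C\delta^{-4}$ times the average of $e^2$ over $B(x,\delta)$. Hence $E(\hat m-m^*)^2\le Ch^8\delta_n^{-4}=o(h^4)$ on $A_n$, which completes the proof. ∎

## 4. Criteria for other guides

We return to the interval $I$. The next result lists all safe guides with fewer than two zeros, and gives an obstruction that no polynomial shift of degree at most $p$ can remove.

**Theorem 4**

(a) *Let $g$ be a safe guide with $q\le p$ zeros, and let $Q$ be the monic polynomial with these zeros. Then $Q/g$ is a polynomial of degree at most $q$. In particular, a safe guide without zeros is constant.*

(b) *A guide whose only zero is a simple zero at $z$ is safe if and only if*

$$g(x)=\frac{\beta_1(x-z)}{1+\beta_2(x-z)},\qquad\text{with}\quad1+\beta_2(x-z)\ge\frac{k+1}{2k}\ \text{ on }I .$$

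(c) *If $(|g|^{1/k})''>0$ at a point where $g\ne0$, there is a smooth $m$, supported away from the zeros of $g$, such that $R_g(m-u)>R(m)$ for every polynomial $u$ of degree at most $p$.*

*Proof.* (a) For $0\le j\le p-q$ we have $R(x^jQ)=0$ and $R_g(x^jQ)<\infty$. Safety makes $x^jQ/g$ a polynomial of degree at most $p$. Take $j=0$ and then $j=p-q$.

(b) By (a), a safe guide has the stated form, and we may take $\beta_1=1$. Put $\ell=x-z$ and $\theta=1/(1+\beta_2\ell)>0$, so that $g=\ell\theta$ and $g'=\theta^2$. For smooth $m$ with $m(z)=0$, let $v=(m/\ell)^{(k-1)}$. Then $m^{(k)}=\ell v'+kv$. Since $m/g=m/\ell+\beta_2m$, we also have $g(m/g)^{(k)}=m^{(k)}-k\theta v$. Squaring and integrating by parts gives

$$R(m)-R_g(m)=k[gv^2]_a^b+k\int_I\theta\{2k-(k+1)\theta\}v^2 .$$

This is non-negative if $\theta\le2k/(k+1)$ on $I$. Otherwise it is negative for a non-zero $v$ supported in the interior of the set where that bound fails.

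(c) Put $\lambda=g'/g$ and $Lm=g(m/g)^{(k)}$, so that

$$Lm=m^{(k)}-k\lambda m^{(k-1)}+\tbinom k2(\lambda^2-\lambda')m^{(k-2)}+\text{lower derivatives}.$$

Take $m=\chi\cos Nx$, where $\chi\neq0$ is smooth with compact support in an open subinterval on which $g\ne0$ and $(|g|^{1/k})''>0$. Integration by parts gives, as $N\to\infty$,

$$R_g(m)-R(m)=\tfrac12N^{2k-2}\int(k^2\lambda'+k\lambda^2)\chi^2+O(N^{2k-3}).\tag{15}$$

The integral is positive, because $k^2\lambda'+k\lambda^2=k^3(|g|^{1/k})''/|g|^{1/k}$.

A shift with $Lu\notin L^2$ gives infinite roughness. The remaining $Lu$ form a finite-dimensional space of functions $\phi$ that are smooth near the support of $\chi$. For each of these, $\langle Lm,\phi\rangle=O(1)$ by integration by parts. Hence $\min_uR_g(m-u)=R_g(m)-O(1)$, which exceeds $R(m)$ for large $N$. ∎

Part (c) applies, far from the origin, to any polynomial of degree greater than $k$. Together with theorem 1 it shows that *a non-zero polynomial is safe on $[-T,T]$ for all large $T$ if and only if it has only real roots and degree at most $p+1$.*

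Expansion (15) holds on any interval free of zeros, whatever the sign of the integral, and there $R_g(m)/R(m)\to1$. So no fixed guide reduces all roughnesses by a common factor smaller than one.

### 4.1. Linear and saturating guides

Glad (1998, section 4.1) used the guide $\beta x$ for $m(x)=xe^{\alpha x}$ with $p=1$. She found that for $\alpha<0$ the pointwise gain ends at the mode of $m$. Theorem 1 shows that the integrated comparison on $[0,b]$ nevertheless favours the guide, for every $b>0$ and every $\alpha\ne0$.

More generally, by theorem 4(b), the Michaelis–Menten curve $\beta_1x/(\beta_2+x)$ is safe on $[0,b]$ for all $\beta_1\ne0$ and $\beta_2>0$. When $m$ is smooth and $m(0)=0$, no member of this family can increase the roughness, however badly it fits.

### 4.2. Exponential and quadratic guides

A non-constant exponential guide has $|g|^{1/k}$ strictly convex. By theorem 4(c) it is harmful for some $m$, even after the best shift of degree at most $p$.

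For $p=1$ the same is true of any quadratic with negative discriminant. A quadratic with positive discriminant satisfies (7), wherever its roots lie.

## 5. Performance on test curves

For $p=1$, the ratio of the minimal asymptotic mise of $\hat m$ to that of $\tilde m$ is $\{R_g(m-u)/R(m)\}^{d/(d+4)}$. The first three curves below are taken from Glad (1998). The value for the sine curve was obtained by quadrature, and the other roughness ratios are exact.

| $m$ | region | guide | $R_g(m-u)/R(m)$ | mise ratio |
|---|---|---|---|---|
| $xe^{\alpha x}$, $\alpha<0$ | $[0,b]$, $b\to\infty$ | $x$ | $1/5$ | 0.72 |
| $2+\sin2\pi x$ | $[0,1]$ | $x(1-x)$ | $0.134$ | 0.67 |
| $2+x-2x^2+3x^5$ | $[0,1]$ | $x(1-x)$ | $69/3590$ | 0.45 |
| $x_1^4$ | unit ball, $d=2$ | $1-\lvert x\rvert^2$ | $1/24$ | 0.35 |
| $x_1^4$ | unit ball, $d=5$ | $1-\lvert x\rvert^2$ | $2/147$ | 0.09 |

In the last two rows $\Delta m=12x_1^2$, while $g\Delta r=-6(1-|x|^2)/(d+2)$. The roughness ratio is therefore $2/\{3(d+2)^2\}$, so for this surface the advantage grows with the dimension.

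## References

Brown, A., Halmos, P. R. & Shields, A. L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)* **26**, 125–137.

Fan, J., Wu, Y. & Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Ann. Statist.* **37**, 4153–4183.

Glad, I. K. (1998). Parametrically guided non-parametric regression. *Scand. J. Statist.* **25**, 649–668.

Hengartner, N., Matzner-Løber, E., Rouvière, L. & Burr, T. (2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.

Hjort, N. L. & Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882–904.

Hong, H., Lee, Y. K. & Park, B. U. (2023). Additive regression with parametric help. *Bernoulli* **29**, 3059–3092.

Jones, M. C., Linton, O. & Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* **82**, 327–338.

Kennington, A. U. (1985). Power concavity and boundary value problems. *Indiana Univ. Math. J.* **34**, 687–704.

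Kruglyak, N., Maligranda, L. & Persson, L.-E. (2006). Structure of the Hardy operator related to Laguerre polynomials and the Euler differential equation. *Rev. Mat. Complut.* **19**, 467–476.

Lee, Y. K., Mammen, E., Nielsen, J. P. & Park, B. U. (2020). Nonparametric regression with parametric help. *Electron. J. Statist.* **14**, 3845–3868.

Makar-Limanov, L. G. (1971). Solution of Dirichlet's problem for the equation $\Delta u=-1$ in a convex region. *Math. Notes* **9**, 52–53.

Rosenzweig, B. & Stanfill, J. (2025). An elementary approach to integral inequalities involving higher order derivatives. arXiv:2509.14513.

Ruppert, D. & Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22**, 1346–1370.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.
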